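\documentclass[10pt]{article}

\usepackage[a4paper,left=32mm,right=32mm,top=32mm,bottom=32mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\T}{\mathsf T}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\var}{var}

\title{Scalability of asynchronous coarse-space correction\\ for symmetric M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In an asynchronous two-level Schwarz method, the coarse solution is computed from a snapshot of the iterate and is applied after an unknown number of further subdomain solves. This paper shows that, for symmetric M-matrices and any Galerkin coarse space, this number needs no bound. If the subdomain solves are exact, use current data and visit every subdomain between two corrections, then each damping factor $\theta<2/3$ gives a convergence rate governed by the constants of the synchronous theory. The threshold $2/3$ is sharp, and no positive threshold exists for general positive definite matrices. A rate of the same form is proved for sufficiently damped subdomain solves with outdated data, and for coarse solutions applied up to $\zeta$ times, when $\theta\zeta$ is below a constant. This requires causal reads, nearly simultaneous snapshots, and a bound on the delays of subdomain solves, counted only in updates that overlap the reader's subdomain. For disjoint subdomains and reads that return the latest published data, it gives a scalable solver for arbitrary process speeds. Restricted Schwarz weightings are not covered. The analysis starts from an inequality for arbitrary products of Schwarz projections: the squared displacement is at most twice the loss of energy.
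\end{abstract}

\section{Introduction}

Let
\begin{equation}
\label{eq:axeb}
Ax=b,\qquad A\in\mathbb R^{n\times n},
\end{equation}
be a sparse symmetric positive definite problem, to be solved by domain decomposition on $p$ processes. To keep the number of iterations bounded as $p$ grows, subdomain solves are combined with a coarse-space correction. In an asynchronous solver, the processes go on iterating while the coarse problem is assembled and solved. The correction then reads
\begin{equation}
\label{eq:stale}
x:=x+\theta\,\widetilde R^{\T}\widetilde A^{-1}\widetilde R\,(b-A\bar x),\qquad \widetilde A:=\widetilde RA\widetilde R^{\T},
\end{equation}
where $\widetilde R$ is the coarse restriction, $\theta$ is a damping factor and $\bar x$ is an earlier snapshot of $x$. The faster processes may have changed $x$ any number of times since that snapshot. The question is whether a fixed $\theta$ still gives the scalability of the synchronous method \cite{TosWid2005}.

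The classical theory of asynchronous iterations \cite{ChazMir1969,Baudet1978,FromSzyld2000} allows unbounded delays, but works with absolute values of iteration matrices, which hides the cancellation produced by a coarse space. Rates in the energy norm are known for bounded delays. Closest to our purpose, Tai and Tseng \cite{TaiTseng2002} obtained mesh-independent rates for asynchronous space decomposition, with a step size depending on a bound for all delays. Randomized relaxation with bounded delays is analyzed in \cite{AvronEtAl2015,CarsonMa2026}. Practical asynchronous solvers with additive coarse correction were given in \cite{WPouChow2019,GlusaEtAl2020}.

Our starting point is the multiplicative correction of Gbikpi-Benissan and Magoul\`es \cite{GBenMag2022}, where $\bar x$ comes from a non-blocking synchronization and each coarse solution is applied at most $\zeta$ times. Their result for $\mathsf M$-matrices relies on $I-\widetilde R^{\T}\widetilde A^{-1}\widetilde RA\ge0$, which fails for every proper coarse space containing a positive vector. For general coarse spaces, they prove convergence for sufficiently small $\theta$, without a rate. They observe scalability in experiments, as well as overcorrection under load imbalance, and they leave open how far the corrections must be limited.

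We answer this question in the worst-case sense for symmetric $\mathsf M$-matrices and Schwarz updates without restriction weights. When only the coarse data are outdated, the sharp limit on the damping is $2/3$ (Theorem~\ref{theo:threshold}). With outdated subdomain data and repeated corrections, under assumptions (A1)--(A4) below, it suffices to keep the subdomain damping and the product $\theta\zeta$ below a constant (Theorem~\ref{theo:main}). In both cases the coarse space is arbitrary, the rate is governed by the constants of the synchronous theory, and nothing depends on the number of subdomain solves performed during a coarse solve.

The underlying fact is that $\|e-Se\|^2\le2(\|e\|^2-\|Se\|^2)$ in the energy norm, for every product $S$ of subdomain error propagators (Theorem~\ref{theo:disp}). Inequalities of this form were studied for orthogonal projections by Sakai \cite{Sakai1995} and in \cite{KirchEtAl2009}. They imply norm convergence, so no uniform constant exists even for three general subspaces of a Hilbert space \cite{KopMul2014}. We have not found the $\mathsf M$-matrix case in the literature.

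Section~\ref{sec:bg} sets up the Schwarz framework and the asynchronous model. Section~\ref{sec:theo} contains the convergence theorems and their proofs. Section~\ref{sec:impl} gives an algorithm that meets the assumptions, Section~\ref{sec:poisson} applies the results to Poisson's problem, and Section~\ref{sec:concl} concludes.

\section{Computational background}
\label{sec:bg}

\subsection{Two-level Schwarz methods}

Unless otherwise stated, $A$ is a symmetric $\mathsf M$-matrix, that is, a symmetric positive definite matrix whose off-diagonal entries are nonpositive. Write $x^*:=A^{-1}b$, $a(u,v):=u^{\T}Av$ and $\|v\|^2:=a(v,v)$.

The unknowns are covered by possibly overlapping subdomains $\Omega^{(1)},\dots,\Omega^{(p)}$, with selection matrices $R^{(1)},\dots,R^{(p)}$. The coarse restriction $R^{(0)}:=\widetilde R$ is any matrix of full row rank. For $0\le s\le p$, put
\[
A^{(s)}:=R^{(s)}A{R^{(s)}}^{\T},\qquad B_s:={R^{(s)}}^{\T}{A^{(s)}}^{-1}R^{(s)},\qquad P_s:=B_sA .
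\]
Thus $P_s$ is the $a$-orthogonal projection onto the range $V_s$ of ${R^{(s)}}^{\T}$.

Two constants govern the synchronous theory. For $r,s\ge1$, write $r\sim s$ if $V_r$ and $V_s$ are not $a$-orthogonal. Let $q$ bound, for every $s$, the number of indices $r\sim s$, including $s$. Expanding the square, and then using duality, gives
\begin{equation}
\label{eq:q}
\Big\|\sum_{s=1}^pv_s\Big\|^2\le q\sum_{s=1}^p\|v_s\|^2\quad(v_s\in V_s),\qquad\sum_{s=1}^p\|P_sv\|^2\le q\|v\|^2 .
\end{equation}
Let $\kappa\ge1$ be such that
\begin{equation}
\label{eq:kappa}
\|v\|^2\le\kappa\sum_{s=0}^p\|P_sv\|^2\qquad\forall v\in\mathbb R^n .
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:kappa} holds if every $v$ has a stable decomposition, $v=\sum_{s=0}^pv_s$ with $v_s\in V_s$ and $\sum_s\|v_s\|^2\le\kappa\|v\|^2$. The synchronous additive method with damping $1/(q+1)$ has a contraction factor of at most $1-1/((q+1)\kappa)$, with equality if $\kappa$ is the best constant in \eqref{eq:kappa}.

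\subsection{Asynchronous iterative model}

Number the updates, called \emph{events}, in the order in which they take effect. Event $k\ge0$ has an index $s_k\in\{0,\dots,p\}$. It is \emph{coarse} if $s_k=0$ and \emph{local} otherwise. It \emph{misses} a set $\cM_k$ of earlier events and \emph{sees} the other earlier events. The iteration is
\begin{equation}
\label{eq:model}
x^{k+1}=x^k+\omega_kB_{s_k}\big(b-A\hat x^k\big),\qquad\hat x^k:=x^k-\sum_{j\in\cM_k}\big(x^{j+1}-x^j\big),
\end{equation}
where $\omega_k=\omega$ for local events and $\omega_k=\theta$ for coarse ones.

Intervals will be intervals of integers. Two local events \emph{overlap} if their subdomains intersect, in particular if they are equal. The events are grouped into \emph{cycles} $[t_m,t_{m+1})$, with $0=t_0<t_1<\cdots$ and $t_m:=0$ for $m<0$. A cycle represents one assembly and solution of the coarse problem. Given integers $\tau\ge1$ and $\zeta\ge\zeta_0\ge1$, we consider the following assumptions.
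\begin{itemize}
\item[(A1)] \emph{Causality.} Let $l<k$ overlap. If $k$ sees $l$, then $k$ sees every event seen by $l$. If $k$ misses $l$, then there is no chain $l=j_0<\dots<j_r=k$ in which each event sees the preceding one.
\item[(A2)] \emph{Local latency.} If a local event $k$ misses an event $j$, then fewer than $\tau$ events strictly between $j$ and $k$ overlap $k$.
\item[(A3)] \emph{Activity.} Each cycle contains at least one event of each subdomain, and between $\zeta_0$ and $\zeta$ coarse events.
\item[(A4)] \emph{Snapshots.} For a coarse event $k$ of cycle $m$, we have $\cM_k=[\sigma_k,k)\setminus\mathcal B_k$, where $t_{m-1}\le\sigma_k\le k$ and $\mathcal B_k\subseteq[\sigma_k,k)$ consists of local events, at most $\tau$ per subdomain.
\end{itemize}
The length of a cycle, the number of events of a subdomain in it, and the size of $\cM_k$ are all unrestricted.

For disjoint subdomains, (A1) holds if each process knows its own updates and never returns to older data. Then (A2) says that an update reaches a process within $\tau$ iterations of that process. A slow process may therefore miss arbitrarily many updates of a fast neighbor. For overlapping subdomains, (A1) holds, for instance, if each $\hat x^k$ is a past iterate. In that case (A2) also limits the number of overlapping updates completed during one local solve. Assumption (A4) says that each process records its part of the snapshot within $\tau$ of its own updates after a common instant.

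\section{Theoretical results}
\label{sec:theo}

\subsection{Preliminaries}

Inequalities, maxima and absolute values of vectors are taken entry-wise, and $v^\pm:=\max(\pm v,0)$. For a sequence of vectors $w^j$ and a set $J$ of events, $w(J):=\sum_{j\in J}w^j$. The sign pattern of $A$ gives, for any unknown $\alpha$,
\begin{equation}
\label{eq:sign}
v\ge0,\quad v_\alpha=0\qquad\Longrightarrow\qquad(Av)_\alpha\le0 .
\end{equation}
The following consequences are standard. Item (ii) is a discrete Kato inequality, and (iv) is a step of partial balayage, as in the divisible sandpile \cite{LevPer2009}.

\begin{lemma}
\label{lem:basic}
Let $u,v\in\mathbb R^n$ and $s\ge1$.
\begin{itemize}
\item[(i)] $\|v^+\|^2+\|v^-\|^2\le\|v\|^2$ and $\|\max(u,v)\|^2\le\|u\|^2+\|v\|^2$.
\item[(ii)] $Av^+\le(Av)^+$.
\item[(iii)] If $u,v\in V_s$ and $|Au|\le Av$ on $\Omega^{(s)}$, then $\|u\|\le\|v\|$.
\item[(iv)] Let $z\ge0$, and let $u$ be the nonnegative vector of $V_s$ closest to $z$ in the norm $\|\cdot\|$. Then $A(z-u)\le0$ on $\Omega^{(s)}$, with equality where $u>0$. Moreover, $u\le z$ and $\|z-u\|^2=\|z\|^2-\|u\|^2$.
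\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:sign}, $a(f^+,f^-)\le0$ for every $f$. This gives the first part of (i). The second follows, with $f:=v-u$, from
\[
\|\max(u,v)\|^2+\|\min(u,v)\|^2=\|u\|^2+\|v\|^2+2a(f^+,f^-).
\]
For (ii), apply \eqref{eq:sign} to $v^+$ where $v\le0$, and to $v^-$ where $v>0$. Item (iii) follows from ${A^{(s)}}^{-1}\ge0$, since $\|u\|^2=r^{\T}{A^{(s)}}^{-1}r$ with $r:=R^{(s)}Au$.

The first assertion of (iv) is the optimality condition. It gives $a(z-u,u)=0$, hence the identity. With $f:=z-u$, the vector $f^-$ is supported where $u>0$. So $0=a(f,f^-)\le-\|f^-\|^2$, and $f\ge0$.
\end{proof}

\subsection{Undamped runs}

We first study iterations in which each update is either applied in full or skipped. Two overlapping events are in \emph{conflict} if the later one misses the earlier one. A \emph{run} is a sequence
\begin{equation}
\label{eq:run}
e^{k+1}=e^k+d^k,\qquad d^k:=-\xi_kP_{s_k}\hat e^k,\qquad\hat e^k:=e^k-d(\cM_k),
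\end{equation}
with $\xi_k\in\{0,1\}$ and $\xi_l\xi_k=0$ whenever $l$ and $k$ are in conflict. Event $k$ is \emph{active} if $\xi_k=1$.

For a local event $k$, let $\cM_k'$ be the set of local events of $\cM_k$ that do not overlap $k$, and put
\[
w_\pm^k:=(d^k)^\pm,\qquad\gamma^k:=-P_{s_k}\sum_{j\in\cM_k'}|d^j| .
\]
For coarse events, put $w_\pm^k:=0$ and $\gamma^k:=0$. Recall that $AP_sv=Av$ on $\Omega^{(s)}$.

In the next two lemmas, (A1) is assumed, $w$ is either $w_+$ or $w_-$, and $\mathcal I=[k_0,k_1)$ is an interval without active coarse events. We denote by $F$ the set of active events of $\mathcal I$, and by $G$ the set of $l\in F$ with $\cM_l\subseteq\mathcal I$.

\begin{lemma}
\label{lem:sub}
For $l\in G$ and $l<k\le k_1$,
\begin{equation}
\label{eq:sub}
A\sum_{l<j<k}w^j\le A\gamma^l\qquad\text{on }\Omega^{(s_l)} .
\end{equation}
\end{lemma}

\begin{proof}
Changing the sign of $e^0$ if necessary, take $w=w_+$. Fix $\alpha\in\Omega^{(s_l)}$. Let $l=l_0<\dots<l_r$ be the active events of $[l,k)$ whose subdomain contains $\alpha$, and put $\Sigma_i:=[0,l_i]\setminus\cM_{l_i}$. Since $e^0+d(\Sigma_i)=(I-P_{s_{l_i}})\hat e^{l_i}$, we have
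\begin{equation}
\label{eq:zero}
\big(Ae^0+Ad(\Sigma_i)\big)_\alpha=0,\qquad0\le i\le r .
\end{equation}
Active events are not in conflict, so (A1) gives $\Sigma_0\subseteq\dots\subseteq\Sigma_r$. Because $\cM_l\subseteq\mathcal I$, the active events of $\cM_l$ are local, and they belong to $\cM_l'$.

Consequently, every $j\in[0,k)\setminus\Sigma_0$ other than $l_1,\dots,l_r$ has $d^j_\alpha=0$ and $w^j=(d^j)^+$. For these $j$, \eqref{eq:sign} gives
\begin{equation}
\label{eq:outside}
(Aw^j)_\alpha\le\min\big(0,(Ad^j)_\alpha\big).
\end{equation}
For $i\ge1$, let $J_i:=\Sigma_i\setminus(\Sigma_{i-1}\cup\{l_i\})$. By Lemma~\ref{lem:basic}(ii), \eqref{eq:zero} and \eqref{eq:outside},
\[
(Aw^{l_i})_\alpha\le\max\big(0,-(Ad(J_i))_\alpha\big)\le-(Aw(J_i))_\alpha .
\]
Thus $(Aw(J))_\alpha\le0$ for $J=\Sigma_i\setminus\Sigma_{i-1}$. By \eqref{eq:outside}, the same holds for $J=[0,k)\setminus\Sigma_r$. These sets partition $\cM_l\cup(l,k)$, whence
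\[
\sum_{l<j<k}(Aw^j)_\alpha\le-(Aw(\cM_l))_\alpha\le(A\gamma^l)_\alpha .
\]
The last inequality uses \eqref{eq:sign} for the vectors $|d^j|-w^j$, $j\in\cM_l'$.
\end{proof}

Different processes are exposed to changes of the iterate over different time intervals. We therefore need to control
\[
\var_s(w;\mathcal I):=\max\Big(\sum_i\|P_sw(J_i)\|^2\Big)^{1/2},
\]
where the maximum is over all partitions of $\mathcal I$ into intervals $J_1,J_2,\dots$, listed in increasing order. The next lemma is the main technical step. Apart from one term, its bound involves only the neighbors of $s$, so that it can be summed over $s$.

\begin{lemma}
\label{lem:var}
For every $s\ge1$,
\[
\var_s(w;\mathcal I)\le\|P_sw(\mathcal I)\|+\Big(8\sum_{\substack{l\in G\\ s_l\sim s}}\big(\|w^l\|+\|\gamma^l\|\big)^2\Big)^{1/2}+3\sum_{\substack{l\in F\setminus G\\ s_l\sim s}}\|w^l\| .
\]
\end{lemma}

\begin{proof}
Fix a partition and put
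\[
v_i:=P_sw(J_i),\qquad\Lambda^2:=\sum_i\|v_i\|^2,\qquad\bar v:=\max_iv_i^- .
\]
Then $\bar v\in V_s$, and $\|\bar v\|\le\Lambda$ by Lemma~\ref{lem:basic}(i). With $\phi^j:=\bar v+v_i\ge0$ for $j\in J_i$, we have
\begin{equation}
\label{eq:test}
\Lambda^2=\sum_{j\in\mathcal I}a(\phi^j,w^j)-a(\bar v,w(\mathcal I)).
\end{equation}

\emph{Splitting of $\phi^j$.} Set $f_1:=\bar v$. Given $f_i$ with $0\le f_i\le\bar v$, start a running vector at $z_i:=(f_i+v_i)^+$ and go through $J_i$. At event $j$, call its current value $z^j$. If $j\in G$, let $u^j$ be the nonnegative vector of $V_{s_j}$ closest to $z^j$; otherwise let $u^j:=0$. Replace the running vector by $z^j-u^j$. At the end of $J_i$, call its value $z_i'$ and set $f_{i+1}:=(z_i'-v_i)^+$.

By Lemma~\ref{lem:basic}(iv), the running vector stays between $0$ and $\bar v+v_i$. Hence it stays in $V_s$, and $0\le f_{i+1}\le\bar v$. The remainders $\psi^j:=\phi^j-z^j$ satisfy
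\begin{equation}
\label{eq:psi}
\psi^j\ge0,\qquad\psi^{k_0}=0,\qquad\psi^{j+1}\le\psi^j+u^j .
\end{equation}
The last relation is an equality inside $J_i$. If $j$ ends $J_i$ and $j+1\in\mathcal I$, it follows from
\[
\psi^{j+1}\le\bar v-f_{i+1}\le\bar v+v_i-z_i'=\psi^j+u^j .
\]

\emph{Energy of the splitting.} Put $U_i:=u(J_i)=z_i-z_i'$ and
\[
\delta_i:=\sum_{j\in J_i}\|u^j\|^2=\|z_i\|^2-\|z_i'\|^2 .
\]
Follow the entry $\alpha$ of $A$ times the running vector. A step with $u^j_\alpha>0$ sets it to zero, and by \eqref{eq:sign} a step with $u^j_\alpha=0$ does not decrease it. So $Az_i'\ge0$ where $U_i>0$. Therefore $a(U_i,z_i')\ge0$, which gives $\|U_i\|^2\le\delta_i$. Since $z_i-v_i=\max(f_i,-v_i)$, Lemma~\ref{lem:basic}(i) yields
\[
\|f_{i+1}\|^2\le\|z_i'-v_i\|^2=\|z_i-v_i\|^2-\delta_i+2a(U_i,v_i)\le\|f_i\|^2+3\|v_i\|^2-\tfrac12\delta_i .
\]
Summing over $i$, we obtain $\|f_i\|\le2\Lambda$ and
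\begin{equation}
\label{eq:energies}
\sum_{j\in G}\|u^j\|^2\le8\Lambda^2,\qquad\|z^j\|\le\|f_i\|+\|v_i\|\le3\Lambda\quad(j\in J_i).
\end{equation}

\emph{Summation by parts.} Define $\rho^j:=\max_{j\le k\le k_1}Aw([j,k))$. Then
\[
\rho^j\ge0,\qquad\rho^{k_1}=0,\qquad Aw^j\le\rho^j-\rho^{j+1},
\]
and Lemma~\ref{lem:sub} says that $\rho^{j+1}\le A\gamma^j$ on $\Omega^{(s_j)}$ for $j\in G$. By \eqref{eq:psi},
\[
\sum_{j\in\mathcal I}a(\psi^j,w^j)\le\sum_{j\in\mathcal I}{\psi^j}^{\T}(\rho^j-\rho^{j+1})\le\sum_{j\in G}{u^j}^{\T}\rho^{j+1}\le\sum_{j\in G}a(u^j,\gamma^j).
\]
Also, $a(z^j,w^j)\le a(u^j,w^j)$ for $j\in G$, by Lemma~\ref{lem:basic}(iv). Thus \eqref{eq:test} gives
\[
\Lambda^2\le\sum_{j\in G}a(u^j,w^j+\gamma^j)+\sum_{j\in F\setminus G}a(z^j,w^j)+\Lambda\|P_sw(\mathcal I)\| .
\]
As $u^j,z^j\in V_s$, only events with $s_j\sim s$ contribute. The Cauchy--Schwarz inequality and \eqref{eq:energies} complete the proof.
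\end{proof}

\subsection{Delayed coarse solution}

Suppose for now that the local solves are undamped and use current data. A \emph{sweep} is any finite product $S$ of matrices $I-P_s$, $s\ge1$, in any order and with any repetitions. It is \emph{complete} if every $s\ge1$ occurs in it.

\begin{theorem}
\label{theo:disp}
Let $A$ be a symmetric $\mathsf M$-matrix, $S$ a sweep, $e\in\mathbb R^n$ and $D:=\|e\|^2-\|Se\|^2$. Then
\begin{equation}
\label{eq:disp}
\|e-Se\|^2\le2D .
\end{equation}
If $S$ is complete, then also
\begin{equation}
\label{eq:smooth}
\sum_{s=1}^p\|P_se\|^2\le30\,qD .
\end{equation}
\end{theorem}

\begin{proof}
The sweep is a run starting from $e$, with all $\cM_k$ empty, $\gamma^k=0$ and $G=F=\mathcal I$. By orthogonality, $D=\sum_j\|d^j\|^2$. With $D_\pm:=\sum_j\|w_\pm^j\|^2$, Lemma~\ref{lem:basic}(i) gives $\sqrt{D_+}+\sqrt{D_-}\le\sqrt{2D}$. By Lemma~\ref{lem:sub},
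\[
\|w_\pm(\mathcal I)\|^2=D_\pm+2\sum_la\Big(w_\pm^l,\sum_{j>l}w_\pm^j\Big)\le D_\pm .
\]
Since $Se-e=w_+(\mathcal I)-w_-(\mathcal I)$, this proves \eqref{eq:disp}.

Next, Lemma~\ref{lem:var} and \eqref{eq:q} give
\[
\Big(\sum_{s=1}^p\var_s(w_\pm;\mathcal I)^2\Big)^{1/2}\le(1+\sqrt8)\sqrt{qD_\pm} .
\]
If $s_k=s$, then $P_se^{k+1}=0$, so $P_se=-P_sd([0,k])$. Hence $\|P_se\|\le\var_s(w_+;\mathcal I)+\var_s(w_-;\mathcal I)$, and \eqref{eq:smooth} follows from $2(1+\sqrt8)^2<30$.
\end{proof}

Let each cycle begin with a snapshot, continue with a complete sweep $S_m$ while the coarse problem is solved, and end with the correction \eqref{eq:stale}. The errors $e_m:=x^{t_m}-x^*$ then satisfy
\begin{equation}
\label{eq:delayed}
e_{m+1}=(S_m-\theta P_0)\,e_m .
\end{equation}

\begin{theorem}
\label{theo:threshold}
Consider the iteration \eqref{eq:delayed}.
\begin{itemize}
\item[(i)] Let $0<\theta<2/3$ and $\beta:=\sqrt{2\theta/(2-\theta)}<1$. For every symmetric $\mathsf M$-matrix, every coarse space and all complete sweeps $S_m$,
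\[
\|e_{m+1}\|^2\le\left(1-\frac{1-\beta}{\kappa}\min\Big(\theta,\frac1{30q}\Big)\right)\|e_m\|^2 .
\]
\item[(ii)] For every $\theta>2/3$, the iteration diverges for some symmetric $\mathsf M$-matrix, decomposition, coarse space, complete sweeps and initial error.
\item[(iii)] If $A$ is only required to be symmetric positive definite, such an example exists for every $\theta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $e:=e_m$, $S:=S_m$ and $D_0:=\theta(2-\theta)\|P_0e\|^2$. By \eqref{eq:disp},
\[
\begin{aligned}
\|e_{m+1}\|^2&=\|e\|^2-D-D_0+2\theta\,a(e-Se,P_0e)\\
&\le\|e\|^2-D-D_0+2\beta\sqrt{DD_0}\ \le\ \|e\|^2-(1-\beta)(D+D_0).
\end{aligned}
\]
Now use $D_0\ge\theta\|P_0e\|^2$, \eqref{eq:smooth} and \eqref{eq:kappa}.

(ii) For $0<\mu<1$, take
\begin{equation}
\label{eq:example}
A=\begin{bmatrix}1&-\mu\\-\mu&1\end{bmatrix},\qquad\Omega^{(s)}=\{s\},\qquad\widetilde R=\begin{bmatrix}1&-1\end{bmatrix}.
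\end{equation}
Let the sweeps alternate between $S:=(I-P_2)(I-P_1)$ and $\Pi S\Pi$, where $\Pi$ exchanges the two unknowns. As $\Pi P_0\Pi=P_0$, two cycles multiply the error by $T^2$, where
\[
T:=\Pi(S-\theta P_0)=\begin{bmatrix}\theta/2&\mu^2-\theta/2\\-\theta/2&\mu+\theta/2\end{bmatrix},\qquad\det(I-T)=(1-\mu)\Big(1-\frac{(2+\mu)\theta}2\Big).
\]
For $\theta>2/3$ and $\mu$ close to $1$, this determinant is negative. Then $T$ has a real eigenvalue larger than $1$.

(iii) Let $f_s\in\mathbb R^2$ be the unit vector of angle $s\pi/p$, $1\le s\le p$. Take $A=(f_r^{\T}f_s)_{r,s}+\varepsilon I$, $\Omega^{(s)}=\{s\}$ and $P_0=I$, and let $S$ be the Gauss--Seidel iteration matrix. This matrix is continuous in $\varepsilon\ge0$. For $\varepsilon=0$, the surjection $x\mapsto\sum_sx_sf_s$ turns $S$ into the product of the projections onto the lines $f_1^\perp,\dots,f_p^\perp$. That product multiplies $f_p^\perp$ by $-\cos^p(\pi/p)$, which is therefore an eigenvalue of $S$. For $p$ large and then $\varepsilon>0$ small, the spectral radius of $S-\theta I$ exceeds $1$.
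\end{proof}

\begin{remark}
A constant $C$ in place of $2$ in \eqref{eq:disp} would give convergence for $\theta<2/(1+C)$. By (ii), the constant $2$ is optimal.
\end{remark}

\subsection{Delayed local data and repeated corrections}

We now return to \eqref{eq:model} under (A1)--(A4). The damped iteration will be written as the mean of a random run. Randomness is only a device of the proof, and the sequence $(s_k,\cM_k)$ remains fixed and arbitrary. We work with a finite, arbitrary number of cycles.

By (A2), an event is missed by at most $\tau$ events of each subdomain, and a local event misses at most $\tau$ events that overlap it. Each event is thus in conflict with at most $\Delta:=(q+1)\tau$ others. The probability law in the next lemma is Shearer's \cite{Shearer1985}; see also \cite{ScottSokal2005}.

\begin{lemma}
\label{lem:coins}
Let $0<\omega,\theta\le1$, and assume that $4\omega\Delta\le1$ or that there are no conflicts. There is a random run \eqref{eq:run}, starting from $e^0=x^0-x^*$, such that:
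\begin{itemize}
\item[(i)] each coarse $\xi_k$ is independent of the family of all other $\xi_j$;
\item[(ii)] $\E\xi_k=\omega_k$, and $\xi_k$ is independent of $\hat e^k$;
\item[(iii)] $\E(\xi_k\mid\xi_0,\dots,\xi_{k-1})\le2\omega_k$;
\item[(iv)] $\E e^k=x^k-x^*$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose the coarse $\xi_k$ independently, with mean $\theta$. If there are no conflicts, do the same for the local ones, with mean $\omega$.

Otherwise, call a set $Q$ of local events \emph{free} if it contains no conflict. Let $\overline Q$ consist of $Q$ and the events in conflict with a member of $Q$. For a set $\mathcal T$ of local events, put $Z(\mathcal T):=\sum(-\omega)^{|Q|}$, the sum being over free $Q\subseteq\mathcal T$. For $k\in\mathcal T$,
\[
Z(\mathcal T)=Z(\mathcal T\setminus\{k\})-\omega Z\big(\mathcal T\setminus\overline{\{k\}}\big).
\]
By induction on $|\mathcal T|$, we have $Z(\mathcal T)\ge(1-2\omega)Z(\mathcal T\setminus\{k\})>0$. Indeed, the induction hypothesis gives
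\begin{equation}
\label{eq:ratio}
Z\big(\mathcal T\setminus\overline{\{k\}}\big)\le(1-2\omega)^{-\Delta}Z(\mathcal T\setminus\{k\})\le2Z(\mathcal T\setminus\{k\}).
\end{equation}
With $\mathcal T$ the set of all local events, let each free $Q$ be the set of active local events with probability $\omega^{|Q|}Z(\mathcal T\setminus\overline Q)$. By inclusion--exclusion, this is the probability law for which $\E\prod_{j\in Q}\xi_j$ equals $\omega^{|Q|}$ when $Q$ is free, and $0$ otherwise. Its marginal on any subset of $\mathcal T$ is therefore given by the same formula, and \eqref{eq:ratio} yields (iii). These moments also show that $\xi_k$ is independent of the family of the other $\xi_j$ with $j$ not in conflict with $k$.

The vector $\hat e^k$ depends only on those $\xi_j$ for which a chain as in (A1) leads from $j$ to $k$. No such $j$ is in conflict with $k$, which proves (ii). Hence $\E d^k=-\omega_kP_{s_k}\E\hat e^k$. This is the error recursion of \eqref{eq:model}, and (iv) follows.
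\end{proof}

From now on, $C$ denotes positive constants that depend only on $q$ and $\tau$. For this random run, put $h_k:=\|d^k\|^2+\xi_k\|\gamma^k\|^2$. For any interval $\mathcal I$, put
\[
Y(\mathcal I):=\sum_{w\in\{w_+,w_-\}}\bigg[\max_{J}\|w(J)\|+\Big(\sum_{s=1}^p\var_s(w;\mathcal I)^2\Big)^{1/2}\bigg]+\sum_{\substack{j\in\mathcal I\\ s_j=0}}\|d^j\|,
\]
where $J$ ranges over the subintervals of $\mathcal I$. By the triangle inequality, $Y$ is subadditive when an interval is split.

\begin{lemma}
\label{lem:window}
If $\theta\zeta\le1$ and $\mathcal H$ is a union of at most $\tau+1$ consecutive cycles, then
\[
\E\,Y(\mathcal H)^2\le C\sum_{k\in\mathcal H}\E h_k .
\]
\end{lemma}

\begin{proof}
Fix an outcome and an interval $\mathcal I$ without active coarse events. Let $w$ be $w_+$ or $w_-$, and put $K:=\sum_{k\in\mathcal I}h_k$ and $X^2:=\sum_s\var_s(w;\mathcal I)^2$. An event of $F\setminus G$ misses an event preceding $\mathcal I$. By (A2), $F\setminus G$ therefore contains at most $\tau$ events of each subdomain. Lemma~\ref{lem:var} and \eqref{eq:q} give
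\[
X^2\le C\big(K+\|w(\mathcal I)\|^2\big).
\]
Expanding the square and using Lemma~\ref{lem:sub}, we also have
\[
\begin{aligned}
\|w(\mathcal I)\|^2&\le\sum_{l\in F}\|w^l\|^2+2\sum_{l\in G}a(w^l,\gamma^l)+2\sum_{l\in F\setminus G}\|w^l\|\var_{s_l}(w;\mathcal I)\\
&\le2K+2\sqrt{\tau K}\,X .
\end{aligned}
\]
Together, these inequalities give $X^2+\|w(\mathcal I)\|^2\le CK$. The same argument applies to each subinterval, so
\begin{equation}
\label{eq:piece}
Y(\mathcal I)^2\le C\sum_{k\in\mathcal I}h_k .
\end{equation}
By subadditivity, \eqref{eq:piece} remains true if the first event of $\mathcal I$ is allowed to be an active coarse event.

For $k\in\mathcal H$, let $\nu_k$ be the number of active coarse events of $\mathcal H$ after $k$. Each level set $\mathcal I_\nu:=\{k:\nu_k=\nu\}$ is an interval to which \eqref{eq:piece} applies. Thus
\[
Y(\mathcal H)^2\le\Big(\sum_{\nu\ge0}Y(\mathcal I_\nu)\Big)^2\le2\sum_{\nu\ge0}2^\nu Y(\mathcal I_\nu)^2\le C\sum_{k\in\mathcal H}2^{\nu_k}h_k .
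\]
Since $h_k$ depends only on $\xi_0,\dots,\xi_k$, it is independent of $\nu_k$ by Lemma~\ref{lem:coins}(i). Finally, $\E2^{\nu_k}\le(1+\theta)^{(\tau+1)\zeta}\le\exp(\tau+1)$.
\end{proof}

The main result can now be proved.

\begin{theorem}
\label{theo:main}
There is a constant $c\in(0,1)$, depending only on $q$ and $\tau$, with the following property. Let $A$ be a symmetric $\mathsf M$-matrix, let the coarse space be arbitrary, and let the iteration \eqref{eq:model} satisfy (A1)--(A4). If $0<\omega\le c$ and $0<\theta\zeta\le c$, then
\begin{equation}
\label{eq:rate}
\|x^k-x^*\|^2\le2\left(1-\frac{c\,\min(\omega,\theta\zeta_0)}{\kappa}\right)^m\|x^0-x^*\|^2\qquad\forall m\ge0,\ k\ge t_m .
\end{equation}
If $\cM_k=\emptyset$ for all local events, then the condition on $\omega$ may be replaced by $0<\omega\le1$.
\end{theorem}

\begin{proof}
Take $c\le1/(4\Delta)$, and consider the run of Lemma~\ref{lem:coins}. Fix a cycle $m$, and put $\mathcal H:=[t_{m-\tau},t_{m+1})$, $Y:=Y(\mathcal H)$ and
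\[
E_m:=\E\|e^{t_m}\|^2,\qquad K_m:=\sum_{t_m\le k<t_{m+1}}\E h_k,\qquad L_m:=K_{m-\tau}+\dots+K_m .
\]
By Lemma~\ref{lem:window}, $\E Y^2\le CL_m$. By (A2)--(A4), $\cM_k\subseteq\mathcal H$ for every event $k$ of the cycle. The effect of the delays on event $k$ is measured by $g_k:=\|P_{s_k}d(\cM_k)\|$.

\emph{Step 1: local delays.} Fix $s\ge1$. Remove from $\mathcal H$ the local events whose subdomain meets $\Omega^{(s)}$, and call \emph{gaps} the possibly empty intervals that they separate. Let $k$ be an event of the cycle with $s_k=s$. By (A2), $\cM_k'$ is contained in the last $\tau$ gaps before $k$. By \eqref{eq:sign} and Lemma~\ref{lem:basic}(iii), $\|\gamma^k\|$ is at most the sum of $\|P_s(w_+(J)+w_-(J))\|$ over these gaps $J$. Each gap is used by at most $\tau$ such events $k$. Summing over $k$ and $s$ gives
\[
\sum_k\|\gamma^k\|^2\le\tau^2Y^2,
\]
where, in this step, $k$ ranges over the local events of the cycle.

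Lemma~\ref{lem:basic}(iii) also gives $\|P_{s_k}d(\cM_k')\|\le\|\gamma^k\|$. Therefore
\[
g_k\le\|\gamma^k\|+\sum_{\substack{j\in\cM_k\\ j\text{ overlaps }k}}\|d^j\|+\sum_{\substack{j\in\cM_k\\ s_j=0}}\|P_{s_k}d^j\| .
\]
Each event has at most $\Delta$ conflicts, so the squares of the middle terms sum to at most $\Delta^2\sum_{j\in\mathcal H}h_j$. Each coarse event is missed at most $\tau$ times per subdomain. By \eqref{eq:q} and Minkowski's inequality, the squares of the last terms sum to at most $q\tau Y^2$. Hence
\begin{equation}
\label{eq:local}
\sum_k\E\big(g_k^2+\|\gamma^k\|^2\big)\le CL_m .
\end{equation}

\emph{Step 2: coarse delays.} For a coarse event $k$ of the cycle, (A4) and \eqref{eq:q} give
\[
g_k\le\|d([\sigma_k,k))\|+\|d(\mathcal B_k)\|\le Y+\Big(q\tau\sum_{j\in\mathcal H}h_j\Big)^{1/2},
\]
and so
\begin{equation}
\label{eq:coarse}
\E g_k^2\le CL_m .
\end{equation}

\emph{Step 3: energy balance.} Since $a(\hat e^k,d^k)=-\|d^k\|^2$, every event satisfies
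\begin{equation}
\label{eq:step}
\begin{aligned}
\|e^{k+1}\|^2&\le\|e^k\|^2-\|d^k\|^2+2g_k\|d^k\|\\
&\le\|e^k\|^2-\tfrac12h_k+2\xi_k\big(g_k^2+\|\gamma^k\|^2\big).
\end{aligned}
\end{equation}
Both $g_k$ and $\gamma^k$ depend only on $\xi_0,\dots,\xi_{k-1}$. By Lemma~\ref{lem:coins}(iii), \eqref{eq:local} and \eqref{eq:coarse}, the expectations of the last term of \eqref{eq:step} sum over the cycle to at most $C(\omega+\theta\zeta)L_m$. If the local events miss nothing, they contribute zero and the term $\omega$ is absent. In both cases the sum is at most $C_1cL_m$, with $C_1=C_1(q,\tau)$. Thus
\begin{equation}
\label{eq:balance}
E_{m+1}\le E_m-\tfrac12K_m+C_1cL_m,
\end{equation}
and $\E\|e^k\|^2\le E_m+C_1cL_m$ throughout the cycle.

\emph{Step 4: progress in a cycle.} For each $s\ge0$, choose an event $k(s)$ of the cycle with index $s$. By (A3), the coarse one can be chosen with $\E\|d^{k(0)}\|^2\le K_m/\zeta_0$. We have
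\[
\|P_se^{t_m}\|\le\|P_s\hat e^{k(s)}\|+g_{k(s)}+\|P_sd([t_m,k(s)))\| .
\]
Put $\eta:=\min(\omega,\theta\zeta_0)\le1$. Lemma~\ref{lem:coins}(ii) gives $\E\|P_{s_k}\hat e^k\|^2=\E\|d^k\|^2/\omega_k$, so the expected squares of the first terms sum to at most $2K_m/\eta$. The second terms are bounded by \eqref{eq:local} and \eqref{eq:coarse}. By the definition of $Y$ and \eqref{eq:q}, the squares of the third terms sum to at most $(q+1)Y^2$. With \eqref{eq:kappa}, we obtain
\begin{equation}
\label{eq:progress}
E_m\le C_2\,\kappa\,\eta^{-1}L_m,\qquad C_2=C_2(q,\tau).
\end{equation}

\emph{Step 5: conclusion.} Choose $c$ so that also $(C_1+C_2)c\le1/(8(\tau+1))$, and put $\lambda:=1-c\eta/\kappa$. Then $\lambda^\tau\ge1-c\tau\ge1/2$. By \eqref{eq:balance} and \eqref{eq:progress},
\[
E_{m+1}\le\lambda E_m-\tfrac12K_m+\frac{K_{m-\tau}+\dots+K_m}{8(\tau+1)} .
\]
Multiplying by $\lambda^{-m-1}$ and summing over $0\le m<m_1$ gives
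\[
\lambda^{-m_1}E_{m_1}+\tfrac14\sum_{m<m_1}\lambda^{-m-1}K_m\le E_0 .
\]
So $E_m\le\lambda^mE_0$ and $K_m\le4\lambda^mE_0$ for every $m$, and hence $L_m\le8(\tau+1)\lambda^mE_0$. By Step 3, $\E\|e^k\|^2\le2\lambda^mE_0$ throughout cycle $m$. Finally, $\|x^k-x^*\|^2\le\E\|e^k\|^2$ by Lemma~\ref{lem:coins}(iv) and Jensen's inequality.
\end{proof}

\begin{remark}
The constant $c$ must depend on $\tau$. In example \eqref{eq:example}, let each process perform $\tau$ updates per cycle while missing those of the other process in that cycle. End the cycle with one correction from its initial snapshot. The error $(1,-1)^{\T}$ is then multiplied by $(1+\mu)(1-\omega)^\tau-\mu-\theta$. For any fixed $\omega,\theta\in(0,1]$, this factor is less than $-1$ when $\mu>1-\theta$ and $\tau$ is large.
\end{remark}

\section{Implementation aspects}
\label{sec:impl}

\subsection{Practical iterative scheme}

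In \eqref{eq:model}, a local event sees a coarse increment either entirely or not at all. The correction must therefore reach the interface data of a process together with its own unknowns. This differs from the asynchronous implementation in \cite{GBenMag2022}, where each process corrects only its own unknowns. The difference matters in the worst case: as $(I-P_s)V_s=\{0\}$, such a share of the correction is erased by an undamped local solve if no neighbor has read it first.

A simple way to meet the requirement is to store the iterate as
\[
x=\widetilde R^{\T}y+\sum_{s=1}^pu_s,\qquad u_s\in V_s,
\]
where process $s$ owns $u_s$ and a process $0$ owns $y$. Algorithms~\ref{algo:local} and~\ref{algo:coarse} adapt the centralized scheme of \cite{GBenMag2022} to this form. Subdomain processes never wait for the computation of another process. The coarse residual is assembled from the vectors $\widetilde RAu_s$, so the snapshot needs no exchange between neighbors.

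\begin{algorithm}[htbp]
\caption{Subdomain process $s$}
\label{algo:local}
\begin{algorithmic}[1]
\LOOP
\STATE \textbf{read} the pair $(y,m)$ and the vectors $u_r$, $r\sim s$
\STATE $u_s:=u_s+\omega B_s\big(b-A\widetilde R^{\T}y-A\sum_{r\sim s}u_r\big)$; \textbf{publish} $u_s$
\IF{$m$ is new}
\STATE \textbf{send} $\widetilde r_s:=\widetilde RAu_s$ to process $0$, without blocking
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Coarse process}
\label{algo:coarse}
\begin{algorithmic}[1]
\STATE $m:=0$; \textbf{publish} $(y,m)$
\LOOP
\STATE $\bar y:=y$
\STATE \textbf{collect} $\widetilde r_1,\dots,\widetilde r_p$; meanwhile, if $m>0$, at most $\zeta-1$ times set $y:=y+\theta\widetilde y$ and \textbf{publish} $(y,m)$
\STATE $\widetilde y:=\widetilde A^{-1}\big(\widetilde Rb-\sum_s\widetilde r_s\big)-\bar y$
\STATE $y:=y+\theta\widetilde y$; $m:=m+1$; \textbf{publish} $(y,m)$
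\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{corollary}
\label{cor:algo}
Let $A$ be a symmetric $\mathsf M$-matrix and let the subdomains be disjoint. Assume that every operation terminates, and that each read of $u_r$ or of $(y,m)$ returns its latest published value. If $0<\omega\le c(q,2)$ and $0<\theta\zeta\le c(q,2)$, then Algorithms~\ref{algo:local} and~\ref{algo:coarse} satisfy \eqref{eq:rate} with $\zeta_0=1$, for arbitrary, time-varying process speeds.
\end{corollary}

\begin{proof}
Take the published updates as events, and the passes through the loop of Algorithm~\ref{algo:coarse} as cycles. Updates of subdomains $r\not\sim s$ do not affect process $s$, and may be counted as seen by it. A local event then misses only events later than the previous event of the same process. This gives (A1), and (A2) for any $\tau\ge1$.

Each process sends $\widetilde r_s$ after its first or second event of the cycle, which gives (A3). It also gives (A4) with $\tau=2$, where $\sigma_k=t_m$ for line 6 and $\sigma_k=t_{m-1}$ for line 4. Theorem~\ref{theo:main} applies.
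\end{proof}

\subsection{Corrections frequency}

The quantity to be limited is the total weight $\theta\zeta$ given to one coarse solution. Theorem~\ref{theo:main} shows that $\theta\zeta\le c(q,\tau)$ is sufficient. Conversely, the model allows the $\zeta$ applications to occur consecutively, and repeating a damped local solve approximates an undamped one arbitrarily well. The example of Theorem~\ref{theo:threshold}(ii) thus gives divergence whenever $\theta\zeta>2/3$, for every $\omega\in(0,1]$. For fixed $q\ge2$ and $\tau$, the largest damping that is safe in the worst case is therefore of exact order $1/\zeta$.

\section{Application to Poisson's problem}
\label{sec:poisson}

Any synchronous estimate of $\kappa$ can be inserted into the theorems. We first take the coarse space used in the experiments of \cite{GBenMag2022}, which has one constant function per subdomain.

\begin{corollary}
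\label{cor:poisson}
Let $A$ be the seven-point Dirichlet Laplacian on a grid partitioned into $p$ aligned cubes of $\ell^3$ points. Let $\Omega^{(s)}$ contain the $s$-th cube, and let the rows of $\widetilde R$ be the indicator vectors of the cubes. Then Theorems~\ref{theo:threshold}(i) and~\ref{theo:main} hold with $\kappa=9\ell^2+2$. In the setting of Corollary~\ref{cor:algo}, with $\omega=\theta\zeta=c(7,2)$, the error is reduced by a factor $\varepsilon\le1/2$ in $O(\zeta\ell^2\log(1/\varepsilon))$ coarse solves, uniformly in $p$ and in the process speeds.
\end{corollary}

\begin{proof}
Scale $A$ to have diagonal $6$, so that $\|v\|^2\le12\,v^{\T}v$. Given $v$, let $v_0$ equal the mean of $v$ on each cube. Let $v_s$ equal $v-v_0$ on the $s$-th cube and $0$ elsewhere. For $\ell\ge2$, the smallest nonzero eigenvalue of the graph Laplacian of a cube is $4\sin^2(\pi/(2\ell))\ge4/\ell^2$. Hence $\sum_{s\ge1}v_s^{\T}v_s\le\ell^2\|v\|^2/4$, which is trivial for $\ell=1$. Both $\sum_{s\ge1}\|v_s\|^2$ and $\|v-v_0\|^2$ are then at most $3\ell^2\|v\|^2$, and $\|v_0\|^2\le(6\ell^2+2)\|v\|^2$. This is a stable decomposition with the stated $\kappa$. For disjoint cubes, one may take $q=7$.
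\end{proof}

Consider also linear finite elements with a standard coarse mesh of size $H$ and an overlap $\delta$. Under the usual shape-regularity and finite-covering assumptions, $\kappa=O(1+H/\delta)$ \cite[Chapter~3]{TosWid2005}. If the stiffness matrix is an $\mathsf M$-matrix and $\delta$ is proportional to $H$, the rates in Theorems~\ref{theo:threshold}(i) and~\ref{theo:main} are independent of the fine mesh size as well.

\section{Conclusion}
\label{sec:concl}

For symmetric $\mathsf M$-matrices, subdomain solves cannot move the iterate far without removing a comparable amount of energy. This decrease pays for the age of a coarse solution, however many solves have taken place since its snapshot. Within the model considered here, a coarse space with a uniformly stable decomposition therefore remains scalable in the asynchronous setting, with a damping that does not depend on the duration of the coarse solve.

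The threshold $2/3$ is exact when only the coarse data are delayed. The constant of Theorem~\ref{theo:main} has not been optimized and is not meant as a practical parameter choice. The analysis leaves open restricted Schwarz weightings, nonsymmetric $\mathsf M$-matrices, and unboundedly many concurrent updates of overlapping subdomains.

\end{document}
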